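\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Sens}{\mathrm{Sens}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\introparagraph}[1]{\medskip\noindent\textbf{#1.}}

\title{The Power and Limits of Efficient Arbitrage-Free Query Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

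\begin{document}
\maketitle

\begin{abstract}
The Shannon entropy of a query answer is an arbitrage-free price, but it is hard to compute. Deep and Koutris obtained efficient arbitrage-free prices by evaluating queries on a small support set of databases, and asked how to choose the support. We answer this question for priors with independent tuples or keys, taking entropy as the benchmark. One support of polynomial size gives an exactly arbitrage-free price that approximates the entropy of all first-order bundles up to a prescribed polynomial size. For the uniform prior on $n$ bits, and up to an inverse-polynomial additive error, the ratio is $O(k)$ for unions of conjunctive queries with $k$ atoms each, and $O(k\log^{d-1}n)$ for first-order queries with $k$ atoms and a fixed number $d$ of quantifier blocks. Both ratios are optimal up to constant factors among supports of size at most $2^{\sqrt n}$. Other independent priors cost at most one more logarithmic factor.

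We also prove a limit that does not depend on supports. On a language that allows conjunctions of answer conditions, any polynomial-time arbitrage-free price that charges less for a query than for the whole database can be used to find two databases with the same answer. Under the SIS assumption of lattice cryptography, every such price for counting queries charges the full price for a query that reveals at most $n^{\theta}$ of the $n$ bits, for any fixed $\theta>0$.
\end{abstract}

\section{Introduction}

Many buyers in a data market need only a small part of what a dataset contains. A seller can serve them by selling answers to queries, provided that there is a rule that sets the price of any query a buyer may write. Such a rule should admit no arbitrage, it should be fast to evaluate, and it should charge in proportion to the information that the answer reveals. In this paper, we study for which query languages the three requirements can be met together.

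Previous work meets them two at a time. Lin and Kifer~\cite{LK14} proposed to charge the Shannon entropy $H(\bQ)$ of the answer to a query bundle $\bQ$, under a public prior on the database. This price is arbitrage-free and measures information exactly, but it is intractable. Deep and Koutris~\cite{DK17} showed that a price stays arbitrage-free when it is computed on a small \emph{support} of possible databases, and this idea became the basis of later systems and algorithms~\cite{qirana,CDKT19}. A poor support, however, gives prices that have little to do with information, and the choice of the support was left open~\cite[Section 5.1]{DK17}. Deep and Koutris also describe a sampling estimator for the entropy. It is only approximately arbitrage-free, and it has to count the databases with a given answer, which is \#P-hard already for conjunctive queries. To our knowledge, no efficient arbitrage-free price was known to approximate the entropy of all conjunctive queries.

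\introparagraph{Our Contribution}
We show that the three requirements are compatible for relational calculus and, under a standard assumption, incompatible once counting is allowed. We measure a price by its \emph{distortion}, the factor by which it can deviate from $H(\bQ)$ apart from a small additive slack. Table~\ref{tbl:results} summarizes the bounds.

We first construct a support for any prior with independent tuples or keys (Theorem~\ref{thm:main}). It consists of random databases, each paired with a random neighbor, and the price is proportional to the number of pairs that the bundle tells apart. The price is exactly arbitrage-free for all queries, and computing it requires only query evaluation. If the probabilities in the prior are bounded away from zero, its distortion on bundles of polynomial size is $O(k)$ for unions of conjunctive queries (UCQs) with $k$ atoms per conjunctive query. For first-order queries with $k$ atoms and $d$ quantifier blocks it is $O(k\log^{d-1}n)$. Small probabilities cost at most a further logarithmic factor. The analysis shows that for these languages the entropy of a whole bundle is governed by its response to single updates.

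Second, we prove that no support does substantially better. Under the uniform prior, every price computed on at most $2^{\sqrt n}$ databases has distortion $\Omega(k\log^{d-1}n)$ (Theorem~\ref{thm:lower}). The extra factor for small probabilities is also necessary for supports of polynomial size (Theorem~\ref{thm:sparse}). These bounds are unconditional.

Third, we consider all polynomial-time prices, including those that analyze the text of the query. Suppose that such a price has no information arbitrage, and that the language allows conjunctions of conditions on answers and tuples. We show that whenever $\bQ_1$ is cheaper than $\bQ_2$, one can efficiently find two databases that $\bQ_2$ tells apart and $\bQ_1$ does not (Theorem~\ref{thm:witness}). A collision-resistant digest of the data must therefore cost exactly as much as the data. Under the SIS assumption this happens for a single \texttt{GROUP BY} count (Theorem~\ref{thm:count}). Under its subexponential version, our exponent $d-1$ is optimal among all efficient prices up to an additive constant (Theorem~\ref{thm:fo}).

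\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}\hline
Language & Our price & Any support & Any efficient price\\\hline
UCQ, $k$ atoms & $O(k)$ & $\Omega(k)$ & $k^{\Omega(1)}$\\\hline
First-order, $k$ atoms, $d$ blocks & $O(k\log^{d-1}n)$ & $\Omega(k\log^{d-1}n)$ & $\log^{d-O(1)}n$\\\hline
Counting & -- & $\Omega(n/\log^2 n)$ & $n^{1-\theta}$, any $\theta>0$\\\hline
\end{tabular}
\caption{Distortion under the uniform prior on $n$ bits, for fixed $k$ and $d$, and for bundles and supports of polynomial size. The last two columns are lower bounds. The last column relies on the cryptographic assumptions of Section~\ref{sec:efficient}.}
\label{tbl:results}
\end{table}

\introparagraph{Organization}
Section~\ref{sec:framework} sets up the model. We construct and analyze the support in Section~\ref{sec:upper}, and prove the lower bounds for supports in Section~\ref{sec:lower}. Section~\ref{sec:efficient} treats arbitrary efficient prices. Sections~\ref{sec:related} and~\ref{sec:conclusion} contain related work and open questions.

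\section{Notation and Framework}
\label{sec:framework}

We use the pricing framework of~\cite{DK17}, to which we add a classification of queries and a measure of accuracy. Logarithms are in base 2.

\subsection{Preliminaries}

A database is a vector of $n$ \emph{cells}, and the set of possible databases is $\mI=\Sigma_1\times\dots\times\Sigma_n$, where each $\Sigma_i$ is finite and has at least two elements. A cell may record whether a possible tuple is present, or which tuple (if any) has a given key. The \emph{prior} is a random database $X=(X_1,\dots,X_n)$ with independent cells. This covers tuple-independent and block-independent probabilistic databases. We let $N=\sum_i|\Sigma_i|$, and let $\alpha\in(0,1/2]$ be the smallest probability of any value of any cell. Queries may also use constants and public tables.

\begin{example}\label{ex:binary}
Our running example, taken from~\cite{DK17}, is a relation $R(\underline{A},B)$ with public keys $a_1,\dots,a_n$ and $B\in\bits$. We call it the \emph{binary table}. Here $\mI=\bits^n$, and the atom $R(a_i,b)$ states that $x_i=b$.
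\end{example}

A \emph{query bundle} $\bQ$ is a finite list of deterministic queries. We encode its answer by \emph{answer bits}, for example one bit for each possible output tuple. The bundle induces the partition $\mP_\bQ$ of $\mI$ in which two databases share a block when they have the same answer. We write $\Id$ for the bundle that returns the whole database.

\subsection{Query Classes}

\begin{definition}
A \emph{$k$-test} is a Boolean function of at most $k$ cells. The class $\mL(k,d)$ contains the bundles whose answer bits are computed by a circuit of depth at most $d$, with AND and OR gates of unbounded fan-in and with $k$-tests as inputs. The \emph{size} of the bundle is the number of bits in the description of this circuit.
\end{definition}

Consider a first-order query in prenex form with $d$ quantifier blocks and at most $k$ atoms over non-public relations, whose variables range over a fixed finite domain. Expanding each block into a gate shows that the query is in $\mL(k,d)$. A UCQ with at most $k$ such atoms in each conjunctive query is in $\mL(k,1)$. For a fixed query, the size is polynomial in the size of the domain. Conversely, over the binary table every answer bit of a bundle in $\mL(k,1)$ is such a UCQ or the negation of one.

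Each class is closed under negating answer bits. Our lower bounds also use the following standard construction.

\begin{lemma}\label{lem:layers}
Suppose that a bundle is computed by $r\ge1$ layers of bits on top of $k$-tests, where each bit is a function of at most $w$ bits of the layer below. Then it is in $\mL(k,r+1)$, with size polynomial in $2^w$, the number of bits, and the size of the tests.
\end{lemma}

\begin{proof}
Write each bit and its negation as a DNF in odd layers and as a CNF in even layers. Then merge adjacent gates of the same type.
\end{proof}

\subsection{The Pricing Framework}

Unless stated otherwise, a price $p(\bQ)\ge0$ depends only on the bundle. It has no \emph{information arbitrage} if $p(\bQ_1)\le p(\bQ_2)$ whenever $\mP_{\bQ_2}$ refines $\mP_{\bQ_1}$. In particular, bundles with the same partition then have the same price. It has no \emph{bundle arbitrage} if $p(\bQ_1,\bQ_2)\le p(\bQ_1)+p(\bQ_2)$. It is \emph{arbitrage-free} if both conditions hold. A price \emph{has support} $\mC\subseteq\mI$ if $p(\bQ)=f(\mP_\bQ\cap\mC)$ for some function $f$, where $\mP_\bQ\cap\mC$ is the restriction of the partition to $\mC$.

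We write $H(\bQ)$ for the Shannon entropy of $\bQ(X)$.

\begin{definition}[Distortion]
A price $p$ has \emph{distortion} $\Gamma$ with \emph{slack} $\varepsilon$ on a family $\mF$ of bundles if
\[
H(\bQ)-\varepsilon\;\le\;p(\bQ)\;\le\;\Gamma\cdot H(\bQ)+\varepsilon\qquad\text{for all }\bQ\in\mF.
\]
\end{definition}

Some slack is needed. For a 3-CNF $\varphi$ and a fresh cell $y$, the query $\varphi\wedge y$ has positive entropy exactly when $\varphi$ is satisfiable. A price for $\mL(3,1)$ with finite distortion and no slack would thus decide 3SAT. All our lower bounds allow slack 1.

\section{Pricing with a Support of Neighbors}
\label{sec:upper}

In this section, we define the support, state its guarantee, and prove the guarantee through a sequence of lemmas.

\subsection{How to Choose the Support}

\begin{example}
Take the binary table with the uniform prior, and let $\mC$ consist of $t$ independent samples. With probability at least $1-1/t$, the first $\lceil3\log t\rceil$ cells distinguish all the samples. A buyer who asks for these few cells then pays for the whole table, whichever function $f$ is used.
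\end{example}

We therefore put databases that are close to each other in the support. Let $X^{(i)}$ be $X$ with cell $i$ redrawn independently from the prior. The \emph{influence} of a bundle is
\[
\Inf(\bQ)=\sum_{i=1}^n\Pr\big[\bQ(X)\ne\bQ(X^{(i)})\big].
\]
Before any query arrives, the seller draws $t$ independent pairs $(D_j,D_j')$, each distributed as $(X,X^{(i)})$ for a uniformly random $i$. Given a slack $\varepsilon\in(0,1)$, let
\[
\kappa=\big\lceil\min\{2\log(1/\alpha),\;4\log(4N/\varepsilon)\}\big\rceil,\qquad \eta=\frac{\varepsilon}{6\kappa}.
\]
The \emph{neighbor price} is
\[
p(\bQ)=\frac{2\kappa n}{t}\cdot\big|\{j:\bQ(D_j)\ne\bQ(D_j')\}\big|.
\]

\begin{theorem}\label{thm:main}
For every choice of the pairs, the neighbor price is arbitrage-free on all bundles. Let $\mF$ be a finite family of bundles, let $\delta\in(0,1)$, and let $t\ge(n/\eta)\log(2|\mF|/\delta)$. With probability at least $1-\delta$, the following hold for every $\bQ\in\mF$:
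\begin{enumerate}
\item $p(\bQ)\ge H(\bQ)-\varepsilon$.
\item If $\bQ\in\mL(k,d)$ has size at most $s$, where $k,d\ge1$, then
\[
p(\bQ)\le16\,\kappa\,k\,(10w)^{d-1}\,H(\bQ)+\varepsilon,\qquad w=\lceil\log(2ns/\eta)\rceil .
\]
\end{enumerate}
\end{theorem}

The circuits appear only in the analysis. The seller computes the price by running the bundle on $2t$ databases. We prove the theorem by comparing entropy with influence in both directions.

\subsection{An Upper Bound on Entropy}

The first direction holds for every query language, and follows from the usual tensorization of entropy.

\begin{lemma}\label{lem:tensor}
Every bundle satisfies $H(\bQ)\le\kappa\cdot\Inf(\bQ)+\varepsilon/2$.
\end{lemma}

\begin{proof}
Let $Y=\bQ(X)$, and let $X_{-i}$ denote all cells but the $i$-th. By the chain rule and independence,
\[
H(Y)=\sum_i\big(H(X_i)-H(X_i\mid Y,X_{<i})\big)\le\sum_i\big(H(X_i)-H(X_i\mid Y,X_{-i})\big)=\sum_iH(Y\mid X_{-i}).
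\]
Fix $i$ and a value of $X_{-i}$. There are at most $|\Sigma_i|$ possible answers, with probabilities $q_a\ge\alpha$. Their entropy is $\sum_aq_a\log(1/q_a)$, and redrawing cell $i$ changes the answer with probability $\sum_aq_a(1-q_a)$.

Let $\beta=\max\{\alpha,(\varepsilon/(4N))^2\}\le1/2$. For $q\in[\beta,1]$, convexity gives
\[
\log(1/q)\le\frac{\log(1/\beta)}{1-\beta}\,(1-q)\le\kappa(1-q).
\]
If $q_a<\beta$, then $\beta=(\varepsilon/(4N))^2$ and $q_a\log(1/q_a)\le2\sqrt{q_a}\le\varepsilon/(2N)$. The lemma follows by summing over $a$, averaging over $X_{-i}$, and summing over $i$.
\end{proof}

\begin{example}
Continuing Example~\ref{ex:binary} with the uniform prior, a selection of $r$ keys has entropy $r$ and influence $r/2$. The query that counts the tuples with $B=1$ has influence $n/2$, but entropy at most $\log(n+1)$. A converse to Lemma~\ref{lem:tensor} must therefore depend on the language.
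\end{example}

\subsection{Unions of Conjunctive Queries}

We prove the converse first for uniform bits. For a function $F$ on $\bits^n$ and a uniform $Z\in\bits^n$, let $H(F)$ be the entropy of $F(Z)$, and let
\[
\Sens(F)=\sum_i\Pr[F(Z)\ne F(Z\oplus e_i)].
\]
The idea is that a \emph{negative} answer to a UCQ rules out many local patterns at once. Moreover, if an answer bit differs between two neighbors, then it is negative on one of them. This lets us apply the coding argument of Paturi, Pudl\'ak and Zane~\cite{PPZ99} inside each block of the partition.

\begin{lemma}\label{lem:ucq}
Let $F=(f_1,\dots,f_m)$, where each $f_j$ is a DNF or a CNF of width at most $k$. Then $\Sens(F)\le2k\cdot H(F)$, regardless of $m$ and of the number of terms.
\end{lemma}

\begin{proof}
Negating an output changes neither side, so assume that every $f_j$ is a DNF. Call $i$ \emph{critical} at $z$ if $f_j(z)=0$ and $f_j(z\oplus e_i)=1$ for some $j$. If $F(z)\ne F(z\oplus e_i)$, then $i$ is critical at $z$ or at $z\oplus e_i$. Hence
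\[
\sum_i\Pr[i\text{ is critical at }Z]\ge\Sens(F)/2.
\]

Fix an order of the variables. Call $i$ \emph{exposed} at $z$ if some $f_j$ with $f_j(z)=0$ has a term that contains a literal on variable $i$, and whose other literals are on earlier variables and are true at $z$. Whether $i$ is exposed is determined by $F(z)$ and the earlier variables. If it is exposed, they also determine $z_i$, because the term is false. The chain rule gives $H(Z\mid F(Z))\le\sum_i\Pr[i\text{ is not exposed at }Z]$, and so
\[
H(F)=n-H(Z\mid F(Z))\ge\sum_i\Pr[i\text{ is exposed at }Z].
\]

Now choose the order uniformly at random. If $i$ is critical at $z$, then some $f_j$ with $f_j(z)=0$ has a term whose only false literal at $z$ is on variable $i$. With probability at least $1/k$, variable $i$ comes last among the variables of this term, and then it is exposed. Averaging over the order gives $H(F)\ge\Sens(F)/(2k)$.
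\end{proof}

\subsection{First-Order Queries}

We reduce greater depth to Lemma~\ref{lem:ucq} by random restrictions, as Boppana~\cite{Bop97} does for the sensitivity of a single output. An \emph{$r$-restriction} independently leaves each variable free with probability $r$, and otherwise fixes it to a uniform bit. We use H{\aa}stad's switching lemma~\cite{Has86} in the form given in~\cite[Section 4.4]{OD14}. It states that for $r\le1/5$, a DNF or CNF of width at most $k$ has decision-tree depth at least $w$ after an $r$-restriction with probability at most $(5rk)^w$.

\begin{lemma}\label{lem:fo}
Let $F\in\mL(k,d)$ be a function on $\bits^n$ whose circuit has at most $s$ nodes (gates and tests), and let $w=\lceil\log(2ns/\eta)\rceil$. Then $\Sens(F)\le4k(10w)^{d-1}H(F)+\eta$.
\end{lemma}

\begin{proof}
For $d=1$ this follows from Lemma~\ref{lem:ucq}. Let $d\ge2$, and let $\rho$ be an $r$-restriction with $r=(10k)^{-1}(10w)^{-(d-2)}$. We generate it in $d-1$ rounds, the first with rate $1/(10k)$ and the others with rate $1/(10w)$. Tests have level 0, and the level of a gate is one more than the largest level of its inputs.

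Every node of level at most 1 is a DNF or CNF of width at most $k$. After round 1 it has a decision tree of depth at most $w$, except with probability $2^{-w}$. If all nodes of level less than $j$ have such trees, then each node of level $j$ is a DNF or CNF of width at most $w$. Round $j$ gives it such a tree, again except with probability $2^{-w}$. Thus, except with probability $s2^{-w}$, all nodes of level at most $d-1$ have decision trees of depth at most $w$ under $\rho$.

Call $\rho$ \emph{good} if all these nodes have decision trees of depth at most $w+1$. Condition on variable $i$ being free, and apply the previous paragraph to the two circuits obtained by setting $z_i=0$ and $z_i=1$. If both simplify, then $\rho$ is good, since a tree can query $z_i$ first. Therefore $\Pr[i\text{ is free and }\rho\text{ is not good}]\le r\cdot2s2^{-w}\le r\eta/n$.

When $\rho$ is good, each output of $F|_\rho$ is a DNF or CNF of width at most $w+1$, and Lemma~\ref{lem:ucq} applies. Otherwise $\Sens(F|_\rho)$ is at most the number of free variables. Hence
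\[
r\cdot\Sens(F)=\E[\Sens(F|_\rho)]\le2(w+1)\,\E[H(F|_\rho)]+r\eta .
\]
Filling the free variables of $\rho$ with uniform bits produces a uniform $Z$, so $\E[H(F|_\rho)]=H(F(Z)\mid\rho)\le H(F)$. Finally, $2(w+1)/r\le4k(10w)^{d-1}$.
\end{proof}

The inequality carries over to every independent prior with no loss.

\begin{lemma}\label{lem:product}
If $\bQ\in\mL(k,d)$ has size at most $s$, then $\Inf(\bQ)\le4k(10w)^{d-1}H(\bQ)+\eta$.
\end{lemma}

\begin{proof}
Draw two independent databases $U^0,U^1$ from the prior, and define $F(z)=\bQ(U_1^{z_1},\dots,U_n^{z_n})$. A $k$-test of the database becomes a $k$-test of $z$, so Lemma~\ref{lem:fo} applies to $F$. For uniform $Z$, the database $X=(U_i^{Z_i})_i$ follows the prior, and flipping $Z_i$ redraws its $i$-th cell. Thus $\E[\Sens(F)]=\Inf(\bQ)$, while $\E[H(F)]=H(\bQ(X)\mid U^0,U^1)\le H(\bQ)$.
\end{proof}

\subsection{From Influence to Prices}

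\begin{proof}[Proof of Theorem~\ref{thm:main}]
A finer partition separates every pair that a coarser one separates. A pair separated by $(\bQ_1,\bQ_2)$ is separated by $\bQ_1$ or by $\bQ_2$. Hence $p$ is arbitrage-free.

Fix $\bQ\in\mF$. The number $T$ of separated pairs is binomial with mean $\mu=t\cdot\Inf(\bQ)/n$. We have $\E[2^T]\le e^\mu\le2^{2\mu}$ and $\E[2^{-T}]\le e^{-\mu/2}\le2^{-\mu/2}$. Let $a=\eta t/n$. By Markov's inequality, each of the events $T\ge2\mu+a$ and $T\le\mu/2-a$ has probability at most $2^{-a}\le\delta/(2|\mF|)$. So with probability at least $1-\delta$, all $\bQ\in\mF$ satisfy
\[
\kappa\cdot\Inf(\bQ)-\varepsilon/3\;\le\;p(\bQ)\;\le\;4\kappa\cdot\Inf(\bQ)+\varepsilon/3 .
\]
Item 1 now follows from Lemma~\ref{lem:tensor}. Item 2 follows from Lemma~\ref{lem:product}, since $4\kappa\eta=2\varepsilon/3$.
\end{proof}

There are fewer than $2^{s+1}$ bundles of size at most $s$, which gives a single support for all of them.

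\begin{corollary}\label{cor:universal}
For every independent prior and every $s$, a random support of $O(\kappa ns/\varepsilon)$ databases has the following property with probability at least $1-2^{-s}$. For all $k,d\ge1$ simultaneously, the neighbor price has distortion $16\kappa k(10w)^{d-1}$ with slack $\varepsilon$ on the bundles in $\mL(k,d)$ of size at most $s$.
\end{corollary}

This guarantee holds even if the buyers know the support. A bound on the size is then unavoidable, because the query ``return the database unless it lies in $\mC$'' is constant on $\mC$. For one bundle chosen independently of the support, $O(\kappa n\log(2/\delta)/\varepsilon)$ databases suffice.

The result extends to correlated priors of the form $V(X)$, where $V$ is a fixed first-order view. The seller uses the pairs $(V(D_j),V(D_j'))$, and the theorem applies to the first-order bundle $\bQ\circ V$.

\section{Lower Bounds for Support Sets}
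\label{sec:lower}

We now show that each of the factors $k$, $\log^{d-1}n$ and $\log(1/\alpha)$ is needed. The bundles in our bounds have a fixed polynomial size, which may be far smaller than the support.

\subsection{The Uniform Prior}

Consider the binary table with the uniform prior. If a price has distortion $\Gamma$ with slack 1 on a family that contains $\bQ$ and $\Id$, then
\begin{equation}\label{eq:gap}
p(\bQ)=p(\Id)\quad\Longrightarrow\quad\Gamma\cdot H(\bQ)\ge n-2 .
\end{equation}
For a price with support $\mC$, the premise holds whenever $\bQ$ is injective on $\mC$.

\begin{theorem}\label{thm:lower}
Fix $k,d\ge1$. There is a polynomial $s$ such that the following holds for all large $n$. On the binary table with the uniform prior, every price with a support of size at most $2^{\sqrt n}$ has distortion at least $k\lfloor\log n\rfloor^{d-1}/13$ on the bundles in $\mL(k,d)$ of size at most $s(n)$.
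\end{theorem}

The proof uses the syndrome of a random low-density parity-check code~\cite{Gal62}.

\begin{lemma}\label{lem:code}
Let $K$ be a positive integer, let $n\ge16K^2$, and let $\mC\subseteq\bits^n$ have size at most $2^{n/(8K^2)}$. There is a list of at most $12n/K$ parities, each of at most $K$ cells, that is injective on $\mC$.
\end{lemma}

\begin{proof}
Let $b=\lceil n/K\rceil$. Choose four independent uniformly random functions from the cells to $b$ buckets, and take the parity of every bucket of every function. These parities confuse $x$ and $y$ exactly when each bucket contains an even number of the cells where $x$ and $y$ differ.

Let $\pi_v$ be the probability that one random function puts an even number of $v$ given cells in every bucket. For odd $v$ it is zero. For even $v$, the event implies that the cells can be paired within buckets, so $\pi_v\le(v-1)!!\,b^{-v/2}\le(v/b)^{v/2}$. Let $\sigma_1,\dots,\sigma_b$ be independent uniform signs. Expanding the power shows that $\pi_v=\E[(\frac1b\sum_j\sigma_j)^v]$, so $\pi_v$ is non-increasing over even $v$.

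Let $v_0\ge2$ be the largest even integer that is at most $n/(8K^2)$. Then $|\mC|\le2^{2v_0}$. The probability that some nonzero difference of weight at most $v_0$ goes undetected is at most
\[
\sum_{\substack{2\le v\le v_0\\ v\text{ even}}}\binom nv\pi_v^4\le\sum_{\substack{2\le v\le v_0\\ v\text{ even}}}\Big(\frac{env}{b^2}\Big)^v\le\sum_{\substack{v\ge2\\ v\text{ even}}}(e/8)^v<\frac14 .
\]
A fixed difference of larger weight goes undetected with probability at most $\pi_{v_0}^4\le(v_0/b)^{2v_0}\le2^{-6v_0}$. Since $\mC$ has at most $2^{4v_0}$ pairs, these add at most $1/16$. Some choice of the functions is therefore injective on $\mC$.

Finally, cut each bucket into pieces of at most $K$ cells and take the parity of each piece. This only refines the partition, and gives at most $4(b+n/K)\le12n/K$ parities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $w=\lfloor\log n\rfloor$ and $K=kw^{d-1}$. For large $n$, Lemma~\ref{lem:code} gives a bundle $\bQ$ that is injective on the support and has $H(\bQ)\le12n/K$. If $d=1$, its parities are $k$-tests. Otherwise each is computed by $d-1$ layers of $w$-ary parities on top of $k$-tests. By Lemma~\ref{lem:layers}, $\bQ$ is in $\mL(k,d)$ and has polynomial size. Now~\eqref{eq:gap} gives $\Gamma\ge K(n-2)/(12n)\ge K/13$.
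\end{proof}

A \emph{counting bundle} lists sets of cells $S_1,\dots,S_r$ and returns $\sum_{i\in S_j}x_i$ for each $j$. For these bundles the loss is much larger. A uniformly random set gives two distinct databases the same count with probability at most $1/2$. So some bundle of $\lceil2\log|\mC|\rceil$ counts is injective on $\mC$. By~\eqref{eq:gap}, every support of polynomial size has distortion $\Omega(n/\log^2n)$.

\subsection{Sparse Priors}

\begin{theorem}\label{thm:sparse}
Fix an integer $a\ge1$ and let $n$ be large. Suppose that each of $n$ tuples is present independently with probability $\alpha\in[n^{-1/2},1/2]$. Let $p(\bQ)=f(\mP_\bQ\cap\mC)$, where $|\mC|\le n^a$ and $f$ is monotone under refinement. Then $p$ has distortion $\Omega(\log(1/\alpha)/a^2)$ on the bundles in $\mL(2,1)$ of size at most $n^3$.
\end{theorem}

\begin{proof}
We view a database as a set of tuples. Let $c=4a+4$ and $b=\lceil2c\alpha n\rceil\ge\sqrt n$. Choose independent uniformly random functions $g_1,\dots,g_c$ from the tuples to $b$ buckets. The \emph{$j$-th summary} of a database states, for each bucket of $g_j$, whether it holds zero, one, or at least two present tuples. Let $\bQ$ return all $c$ summaries. Let $\bQ'$ return the \emph{isolated} tuples, those that are present and alone in all their $c$ buckets. Both bundles are in $\mL(2,1)$ and have size $O(cn^2\log n)$.

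We have $H(\bQ)\le cb\log3\le5c^2\alpha n$. The answer $\bQ'(X)=S$ requires that $S\subseteq X$, so it has probability at most $\alpha^{|S|}$. Hence $H(\bQ')\ge\log(1/\alpha)\cdot\E_X|\bQ'(X)|$. The quantity $\E_X|\bQ'(X)|$ is always at most $\alpha n$, and its mean over the functions is at least $\alpha n(1-c\alpha n/b)\ge\alpha n/2$. It is therefore at least $\alpha n/4$ with probability at least $1/3$.

We next show that $\bQ$ is likely to determine $\bQ'$ on $\mC$. Suppose that $\bQ(x)=\bQ(y)$, and that tuple $i$ is isolated in $x$ but not in $y$. Each bucket of $i$ holds exactly one tuple of $y$, so $i\notin y$. Now fix $x$, $y$ and $i\in x\setminus y$, and fix $g_j$ on all tuples except $i$. This determines the $j$-th summaries of $y$ and of $x\setminus\{i\}$. If $i$ is alone in its bucket in $x$, and the $j$-th summaries of $x$ and $y$ agree, then $g_j(i)$ is the unique bucket where the two determined summaries differ. This has probability at most $1/b$, independently for each $j$. By a union bound, such $x,y\in\mC$ and $i$ exist with probability at most $n^{2a+1}b^{-c}\le1/n$.

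So for some choice of the functions, $H(\bQ')\ge(\alpha n/4)\log(1/\alpha)$ and $\mP_\bQ\cap\mC$ refines $\mP_{\bQ'}\cap\mC$. Then
\[
(\alpha n/4)\log(1/\alpha)-1\le p(\bQ')\le p(\bQ)\le5\Gamma c^2\alpha n+1,
\]
which gives $\Gamma\ge\log(1/\alpha)/(40c^2)$ for large $n$.
\end{proof}

\section{Efficient Pricing Beyond Support Sets}
\label{sec:efficient}

A seller could try to escape these bounds by reading the query. For instance, the entropy of the parities in Lemma~\ref{lem:code} is the rank of a matrix. In this section we show that exact arbitrage-freeness limits every approach of this kind.

We work with the binary table and the uniform prior. A price is \emph{efficient} if a deterministic algorithm computes it exactly, as a rational number, in time polynomial in $n$ and the length of the bundle. The algorithm may use an advice string of polynomial length that depends only on $n$, such as a support.

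\subsection{From Prices to Witnesses}

A \emph{guard} for a list of bundles is a conjunction of conditions, each of which fixes the value of one answer bit or of one cell.

\begin{theorem}\label{thm:witness}
Let $\bQ_1,\bQ_2$ have $m$ answer bits in total. Suppose that $p$ is defined and has no information arbitrage on the bundles formed from these bits and their guards. If $p(\bQ_1)<p(\bQ_2)$, then a deterministic polynomial-time algorithm with $O(m+n)$ calls to $p$ finds databases $x,y$ such that
\[
\bQ_1(x)=\bQ_1(y)\qquad\text{and}\qquad\bQ_2(x)\ne\bQ_2(y).
\]
\end{theorem}

\begin{proof}
We read bit strings as integers and use two facts. First, the $\ell$-bit strings smaller than a given number form a disjoint union of at most $\ell+1$ sets, each defined by a prefix. Second, given bundles $G_0,\dots,G_L$ with $p(G_0)<p(G_L)$, binary search finds an index $e$ with $p(G_e)<p(G_{e+1})$ in $O(1+\log L)$ calls.

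\emph{Finding a bit.} Add the answer bits of $\bQ_2$ to $\bQ_1$ one at a time. Since $p(\bQ_1)<p(\bQ_2)\le p(\bQ_1,\bQ_2)$, some step raises the price. We obtain a bundle $F$ that contains $\bQ_1$, and a bit $f$ of $\bQ_2$, such that $p(F)<p(F,f)$. Let $\ell$ be the number of bits of $F$.

\emph{Finding a block.} For $0\le e\le2^\ell$, let $G_e$ consist of $F$ and the guards $[F\text{ has prefix }\sigma]\wedge[f=1]$, for the prefixes $\sigma$ that describe the strings smaller than $e$. Its partition is that of $F$, except that each block with an answer smaller than $e$ is split according to $f$. Thus $p(G_0)=p(F)$ and $p(G_{2^\ell})=p(F,f)$, and we can find $e$ with $p(G_e)<p(G_{e+1})$. The two partitions differ only in that the block $\{F=e\}$ is split into
\[
A_b=\{x:F(x)=e,\ f(x)=b\},\qquad b\in\bits .
\]

\emph{Finding the databases.} Fix $b$. For $0\le u\le2^n$, form $G_{e,u}$ by adding to $G_e$ the guards
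\[
g_\tau=[F=e]\wedge[f=b]\wedge[x\text{ has prefix }\tau]\qquad\text{and}\qquad g_\tau\wedge[x_i=1]\quad(1\le i\le n),
\]
for the prefixes $\tau$ that describe the strings smaller than $u$. These guards reveal $x$ if $x\in A_b$ and $x<u$, and they are all false otherwise. So the partition of $G_{e,u}$ is that of $G_e$, with each such $x$ moved to a block of its own. In particular, the partition of $G_{e,2^n}$ refines that of $G_{e+1}$, and
\[
p(G_{e,0})=p(G_e)<p(G_{e+1})\le p(G_{e,2^n}).
\]
Binary search gives $u$ with $p(G_{e,u})<p(G_{e,u+1})$. These two bundles must have different partitions, so $u\in A_b$.

Running the last step for both values of $b$ gives $x\in A_0$ and $y\in A_1$. They agree on $F$, and hence on $\bQ_1$, and they differ on $f$. Every call uses $O(m+n^2)$ guards.
\end{proof}

The argument also applies to the answer-dependent and data-dependent prices of~\cite{LK14,DK17}. For those prices, no information arbitrage means that shrinking the block of the actual database $D$ cannot lower the price at $D$. One skips the second step, and runs the third on $F$ with $e=F(D)$ and $b=1-f(D)$. This gives a pair of witnesses one of which is $D$.

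A random family of bundles is \emph{collision resistant} if circuits of polynomial size, given a bundle $\bQ$ from the family, find $x\ne y$ with $\bQ(x)=\bQ(y)$ only with negligible probability.

\begin{corollary}\label{cor:hash}
Let $p$ be an efficient price with no information arbitrage, on a language that contains a collision-resistant family and its guards. A bundle $\bQ$ from the family has $p(\bQ)=p(\Id)$ with all but negligible probability.
\end{corollary}

\begin{proof}
We always have $p(\bQ)\le p(\Id)$. If the inequality is strict, Theorem~\ref{thm:witness} finds a collision.
\end{proof}

\subsection{A Tradeoff for Counting Queries}

A counting bundle can be written as the single query
\begin{center}
\texttt{SELECT G, COUNT(*) FROM R JOIN W USING (A) WHERE B = 1 GROUP BY G},
\end{center}
where $W(A,G)$ is a table of constants supplied by the buyer. We take its answer bits to be the comparisons ``the $j$-th count is at least $v$'', so its guards are also ordinary SQL queries. Such counts can evaluate Ajtai's hash function~\cite{Ajt96}, which is collision resistant under the short integer solution (SIS) assumption.

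\begin{assumption}[SIS]\label{ass:sis}
For every integer $c\ge2$ there is a polynomially bounded modulus $q=q(\lambda)$ with the following property. Given a uniform matrix $M\in\mathbb{Z}_q^{\lambda\times\lambda^c}$, circuits of size polynomial in $\lambda$ find a nonzero $z\in\{-1,0,1\}^{\lambda^c}$ with $Mz\equiv0\pmod q$ only with negligible probability. \emph{Subexponential SIS} asserts the same for circuits of size $2^{\lambda^\gamma}$, where $\gamma\in(0,1)$ does not depend on $c$.
\end{assumption}

The assumption is supported by reductions from worst-case lattice problems~\cite{Ajt96,MR07}.

\begin{theorem}\label{thm:count}
Assume SIS. Let $p$ be an efficient price with no information arbitrage on counting bundles and their guards. For every $\theta>0$ and infinitely many $n$, some counting bundle $\bQ$ has $H(\bQ)\le n^\theta$ and $p(\bQ)=p(\Id)$. For these $n$, the distortion of $p$ is at least $(n-2)/n^{\theta}$.
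\end{theorem}

\begin{proof}
Fix an integer $c\ge2$ with $c>1/\theta$, and let $n=\lambda^c$. Given $M$, form one set for each row $j$ and each of the $\lceil\log q\rceil$ binary digits. It contains the cells $i$ for which that digit of $M_{ji}$ is 1. The resulting counts determine $Mx\bmod q$. A collision $x\ne y$ therefore gives the solution $z=x-y$, so this family of counting bundles is collision resistant. Its entropy is at most $\lambda\lceil\log q\rceil\log(n+1)\le n^\theta$ for large $\lambda$. The theorem follows from Corollary~\ref{cor:hash} and~\eqref{eq:gap}.
\end{proof}

The proof does not use the bundle-arbitrage condition. Under SIS, a seller who offers counts and their guards must give up exact freedom from information arbitrage, or polynomial time, or prices that follow the entropy.

\subsection{Lower Bounds for Relational Queries}

The guards of a bundle in $\mL(k,d-1)$ lie in $\mL(k,d)$. Theorem~\ref{thm:witness} therefore also constrains a seller who offers only relational queries.

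\begin{theorem}\label{thm:fo}
Assume subexponential SIS, let $c_0=3+2/\gamma$, and fix an integer $d>c_0$. There is a polynomial $s$ such that every efficient price with no information arbitrage on $\mL(1,d)$ has distortion at least $(\log n)^{d-c_0}$, for infinitely many $n$, on the bundles in $\mL(1,d)$ of size at most $s(n)$.
\end{theorem}

\begin{proof}
For a large integer $w$, let $\lambda=\lceil w^{2/\gamma}\rceil$, and let $q$ be the modulus of Assumption~\ref{ass:sis} for $c=d$. Set
\[
b=\lceil\log q\rceil=O(\log w),\qquad v=\lfloor w/b\rfloor,\qquad\ell=v^{d-2}\le\lambda^d,\qquad n=\ell\,2^w .
\]
Given $M$, let $M'$ consist of its first $\ell$ columns. Split the database into $2^w$ groups of $\ell$ cells, and let $\bQ$ return $M'x'\bmod q$ for each group $x'$. Then $H(\bQ)\le2^w\lambda b$.

Each output is a sum of $\ell$ residues whose binary digits are 1-tests. A tree with $d-2$ layers computes this sum by adding $v$ residues modulo $q$ at each node, and a node reads at most $vb\le w$ bits. By Lemma~\ref{lem:layers}, $\bQ$ is in $\mL(1,d-1)$ and has size polynomial in $n$.

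Suppose that the distortion is at most $\ell/(2\lambda b)$. Then $p(\bQ)\le n/2+1<n-1\le p(\Id)$ for every $M$, and Theorem~\ref{thm:witness} finds a collision. The two databases differ on some group, and their difference there, padded with zeros, solves SIS for $M$. This takes circuits of size $2^{O(w)}\le2^{\lambda^\gamma}$, so it can happen for only finitely many $w$. For all other large $w$, the distortion exceeds
\[
\frac{\ell}{2\lambda b}=\frac{w^{d-2-2/\gamma}}{(\log w)^{O(1)}}\ge(\log n)^{d-c_0},
\]
because $\log n=(1+o(1))w$.
\end{proof}

For UCQs we need hash functions of constant locality. Applebaum et al.~\cite{AHIKV17} construct such functions, assuming that it is hard to find short codewords in certain linear codes.

\begin{corollary}
Suppose that for some constants $k_0\ge2$ and $\beta<1$ there is a collision-resistant family in which, for all large $n$, a bundle consists of $\lfloor\beta n\rfloor$ many $k_0$-tests. Then, as $k$ grows, every efficient price with no information arbitrage on $\mL(k,1)$ has distortion $k^{\Omega(1)}$ on bundles of polynomial size, for all large $n$.
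\end{corollary}

\begin{proof}
Compose $j=\lfloor\log k/\log k_0\rfloor$ independent members of the family with matching lengths. A collision of the composition gives a collision of one member, so the composition is collision resistant. It consists of at most $\beta^jn$ many $k$-tests, and its guards are in $\mL(k,1)$. Corollary~\ref{cor:hash} and~\eqref{eq:gap} give $\Gamma\ge\beta^{-j}/2$.
\end{proof}

\section{Related Work}
\label{sec:related}

Koutris et al.~\cite{KUBHS15} formalized arbitrage for query pricing, and derived prices from a list of priced views. Lin and Kifer~\cite{LK14} separated several forms of arbitrage and proposed the entropy price. Deep and Koutris~\cite{DK17} characterized arbitrage-free prices and introduced supports. The neighbor price is an instance of their construction from distinction sets. Their QIRANA system~\cite{qirana} uses random neighbors of the actual database as a support, and the idea of using neighbors comes from there. That choice is evaluated experimentally, and we know of no earlier bound that relates it to the entropy under the full prior. Chawla et al.~\cite{CDKT19} maximize revenue over a given support. Wu et al.~\cite{WJFLR26} give hardness results and algorithms for revenue-optimal arbitrage-free menus with Bayesian buyers.

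Estimating entropy from samples of the answer alone can require exponentially many samples in the length of the answer~\cite{BDKR05}. Estimators in quantitative information flow avoid this by counting preimages, for example with model counters~\cite{KR10,GJM22}. Accurate additive estimation is hard under cryptographic assumptions even for very shallow circuits~\cite{DGRV11,GH20}. Applied to a single bundle, Theorem~\ref{thm:main} complements these results. It approximates the output entropy of any $\mathrm{AC}^0$ circuit in randomized polynomial time, within a polylogarithmic factor and an inverse-polynomial additive error.

The tools of Section~\ref{sec:upper} are the satisfiability coding lemma~\cite{PPZ99} and the switching lemma~\cite{Has86}. For one output, Lemma~\ref{lem:fo} recovers Boppana's bound on average sensitivity~\cite{Bop97}. Pricing needs a bound in terms of the joint entropy, because a bundle can have far more answer bits than entropy. Meir and Wigderson~\cite{MW19} showed that few coordinates of a high-entropy string can be predicted from short certificates. Smal and Talebanfard~\cite{ST18} reproved this by a random-order argument close to the one in Lemma~\ref{lem:ucq}, and Viola~\cite{Vio18} extended it to $\mathrm{AC}^0$ predictors. Dubrov and Ishai~\cite{DI06} proved related limits on compression in constant depth.

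Finally, Theorem~\ref{thm:witness} is in the spirit of the resource-bounded versions of Rice's theorem considered in~\cite{BGI12,IKKMR17}. Extracting an input by binary search over hybrid programs is an idea of Boyle, Chung and Pass~\cite{BCP14} from the study of obfuscation. In our setting, the arbitrage condition supplies the invariance that obfuscation supplies in theirs.

\section{Conclusion}
\label{sec:conclusion}

For independent priors and bundles of polynomial size, a support of random neighboring pairs prices relational queries within a polylogarithmic factor of their entropy, up to a small slack. Under the uniform prior, no support of size at most $2^{\sqrt n}$ improves the ratio by more than a constant factor. With counting, and assuming SIS, no efficient arbitrage-free price comes close to the entropy.

Several questions remain. We showed that the factors $k\log^{d-1}n$ and $\log(1/\alpha)$ are each necessary for supports, but not that their product is. For UCQs there is a gap between $k^{\Omega(1)}$ and $O(k)$ for prices that read the query. It would also be useful to identify restricted forms of aggregation that cannot express a hash function and admit accurate prices.

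\end{document}
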